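# SCALING LIMIT AND SHARP MESH CONDITIONS FOR THE DISCRETIZATION PROCEDURE IN ON-LINE Q-LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-line Q-Learning on a continuous system sees only the grid cell that contains the state, so the problem it faces is not Markovian. This paper determines what the algorithm learns on a system with additive Gaussian noise, sampling period $\tau$ and mesh $h$. When the exploration probabilities converge and $h^2/\tau$ has a finite limit, the learned values tend to the solution of a Hamilton-Jacobi-Bellman equation with an explicit extra term, which depends on how the system was explored. Except in trivial problems, the optimal values are recovered if and only if $h^2/\tau\to0$. The condition known previously is $h/\tau\to0$. Error bounds are also proved for exploration that never converges. The critical mesh is $\tau^{1/2}$ (up to a logarithm), $\tau^{3/4}$ or $\tau$, according to the information used in exploring, and all three exponents are optimal.

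Keywords: Q-Learning, discretization, perceptual aliasing, stochastic control, controlled diffusions, convergence analysis.

## 1. INTRODUCTION

Q-Learning (Watkins, 1989) is commonly applied to a continuous system by cutting its state and decision spaces into cells. Jiang, *et al.* (1999) proved that this recovers the optimal solution when the data are simulated off-line from one representative point of each cell. They left open the on-line case, in which the data come from a real trajectory. The difficulty is perceptual aliasing: the position of the state inside its cell is hidden, and its distribution depends on the controller's own behaviour.

It is now known that the on-line iteration converges under a fixed ergodic exploration policy, and that for a fixed system its limit is nearly optimal on fine enough grids (Singh, *et al.*, 1995; Kara, *et al.*, 2023; Kara and Yüksel, 2024). With adaptive exploration, learning on aggregated classes can cycle (Satpathy, 2026). These results do not say how much harm aliasing does. This matters most for a physical system sampled with a short period $\tau$, where the error of one step is accumulated about $1/\tau$ times. For such systems Bayraktar and Kara (2023) bound the effect of a mesh $h$ by a term of order $h/\tau$. Bayraktar, *et al.* (2026) extend that analysis to unbounded spaces and ergodic costs.

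This paper computes the effect of aliasing exactly, for systems with additive Gaussian noise. Suppose that the exploration probabilities converge, and let $h,\tau\to0$ with $h^2/\tau\to\kappa<\infty$. It is shown that the learned values tend to the solution of

$$\rho V=\max_{u}\{r+b\cdot\nabla V\}+\frac{\sigma^2}{2}\Delta V+\frac{\theta(\kappa)}{\mu}\,\mathrm{div}(\mu\nabla V).\tag{1}$$

Here $r,b,\sigma,\rho$ are the reward rate, drift, noise level and discount rate, $\mu$ is the density of the state during exploration, and

$$\theta(\kappa)=\frac{\kappa}{2\pi^2}\sum_{m=1}^\infty\frac{1-e^{-2\pi^2m^2\sigma^2/\kappa}}{m^2},\qquad\theta(0)=0.\tag{2}$$

Without its last term, (1) is the optimality equation of the continuous-time problem. If $\kappa=\infty$, the learned values collapse to a constant. Consequently $h^2/\tau\to0$ is necessary and sufficient for consistency, for every nontrivial problem and every such exploration (Theorems 5 and 6). In dimension $d$ the critical number of cells is $\tau^{-d/2}$, the square root of the number suggested by the bound $h/\tau$.

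When the exploration need not converge, the answer depends on what it may use. The leading error terms are as follows, and no exponent in the last column can be lowered (Theorems 3, 4 and 6).

| Exploration | Error | Sufficient mesh |
|---|---|---|
| may use the true current state | $h/\tau$ | $h\ll\tau$ |
| uses the current cell and the whole past | $h^2/\tau^{3/2}$ | $h\ll\tau^{3/4}$ |
| uses the current cell and changes slowly | $h^2\log(1/\tau)/\tau$ | $h\ll(\tau/\log(1/\tau))^{1/2}$ |

The scale $h\sim\sqrt\tau$ is familiar elsewhere. Rounding inflates the quadratic variation of an observed diffusion at this scale (Delattre and Jacod, 1997), and $2\theta$ is that inflation. The ratio $h^2/\tau$ is the interpolation error of semi-Lagrangian schemes (Debrabant and Jakobsen, 2013). The trade-off between cell size and lag is studied for uncontrolled Markov state models (Sarich, *et al.*, 2010), and Qi (2026) notes a similar resolution requirement for a neural architecture. To the author's knowledge, Equation (1), the necessary and sufficient condition for Q-Learning, and the exponent $3/4$ are new.

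## 2. THE MARKOV DECISION PROBLEM

The state set is the torus $S=\mathbb R^d/\mathbb Z^d$ and the decision set is $U$. The state evolves by

$$x_{k+1}=x_k+\tau b(x_k,u_k)+\sigma\sqrt\tau\,w_k\pmod 1.\tag{3}$$

The controller maximizes $E\sum_k\gamma^k\tau r(x_k,u_k)$, where $\gamma=e^{-\rho\tau}$. The following assumptions hold throughout.

A.1: $U$ is a compact metric space, and $b$ and $r$ are Lipschitz on $S\times U$.

A.2: $\sigma,\rho>0$, and $w_k$ is a standard Gaussian vector independent of the history up to and including $u_k$.

Let $p_t$ be the density of $\sigma\sqrt t\,w_0$, periodized when used on $S$. Put

$$G_tf=p_t*f,\qquad G=G_\tau,\qquad P_uf(x)=Gf(x+\tau b(x,u)),\qquad r_u=r(\cdot,u).$$

The optimal value $\overline V$ is the solution of

$$\overline V=\max_{u\in U}\{\tau r_u+\gamma P_u\overline V\}.\tag{4}$$

The letters $c,C$ denote positive constants depending only on $d,\sigma,\rho,b,r$, and $\tau$ is always smaller than such a constant. Write $\ell=\log(1/\tau)$ and let $\|\cdot\|_q$ be the $L^q$ norm, with $\|\cdot\|=\|\cdot\|_\infty$. For $t\le1$, $j\le4$ and $|z|\le\sqrt t$, the Gaussian kernel satisfies

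$$\|\nabla^jp_t\|_1\le Ct^{-j/2},\qquad\|G_tf\|\le Ct^{-d/(2q)}\|f\|_q,\qquad p_t(\cdot-z)\le Cp_{2t}.\tag{5}$$

The Calderón-Zygmund inequality $\|\nabla^2f\|_q\le C_q\|\Delta f\|_q$ on $S$, for $1<q<\infty$, will also be used (Gilbarg and Trudinger, 2001, Chapter 9).

## 3. DISCRETIZATION PROCEDURE

Let $1/h$ be an integer, and partition $S$ into cubes $S_i$ of side $h$ with centres $x^i\in h\mathbb Z^d$. A *cell function* is a function constant on each $S_i$. For any $f$, let $f_h$ be the cell function equal to $f(x^i)$ on $S_i$. Let $H\subset U$ be finite and put $d_u=\max_{u\in U}\mathrm{dist}(u,H)$.

At time $k$ the controller selects $u_k\in H$. If $x_k\in S_i$ and $u_k=u$, it changes the single entry

$$Q_{k+1}(i,u)=Q_k(i,u)+\alpha_k\big[\tau r(x_k,u)+\gamma V_k(x_{k+1})-Q_k(i,u)\big],\tag{6}$$

where $V_k=\max_{u\in H}Q_k(\cdot,u)$ is regarded as a cell function. Let $\mathcal F_k$ be the history up to and including $x_k$. Two conditions are imposed.

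B.1: The rates $\alpha_k\in(0,1)$ are deterministic and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

B.2: $P\{u_k=u\mid\mathcal F_k\}\ge\varepsilon>0$ for all $k$ and all $u\in H$.

Three nested classes of exploration rules are distinguished.

1. An *arbitrary* rule is only required to satisfy B.2.
2. A rule is *cell-based* if $P\{u_k=u\mid\mathcal F_k\}=\xi_k(u|i)$ on $\{x_k\in S_i\}$, where the table $\xi_k\ge\varepsilon$ is determined by $\mathcal F_{k-1}$ and $u_{k-1}$. Such a rule may use the whole past, but sees the current state only through its cell. Every rule computed from the current cell and $Q_k$ is of this kind, including the $\varepsilon$-greedy rule.
3. A cell-based rule is *slow* if $\sum_k\alpha_k\|\xi_{k+1}-\xi_k\|<\infty$ almost surely. Examples are fixed rules, Lipschitz functions of $Q_k$ such as Boltzmann exploration at any positive temperature, and $\varepsilon$-greedy rules refreshed at times $k_j$ with $\sum_j\alpha_{k_j}<\infty$.

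A cell-based rule *settles* on a run if $\xi_k$ converges on that run. A fixed table $\xi$ gives the state process a positive continuous transition density, and hence a unique invariant density $\mu^\xi$. Let $A$ denote averaging over cells with respect to Lebesgue measure, and let $\Pi f=A(\mu^\xi f)/A\mu^\xi$. By contraction, the equations

$$Q^\xi(\cdot,u)=\Pi\big[\tau r_u+\gamma P_uV^\xi\big],\qquad V^\xi=\max_{u\in H}Q^\xi(\cdot,u)\tag{7}$$

have a unique solution, and $\|V^\xi\|\le C$.

## 4. CONVERGENCE ANALYSIS

The first step is to control all the state distributions that exploration can produce. Call a probability measure $\nu$ on $S\times H$ *balanced* if its state marginal has the density

$$\mu(y)=\int p_\tau\big(y-x-\tau b(x,u)\big)\,\nu(dx,du).$$

The invariant density of every stationary policy arises in this way.

**Theorem 1:** For every balanced measure and every $1<q<\infty$,

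$$c\le\mu\le C,\qquad\|\nabla\mu\|\le C\ell,\qquad\|\nabla\mu\|_q\le C_q.\tag{8}$$

**Proof:** The balance equation gives $\mu-G\mu=-\tau\,\mathrm{div}\,G_{\tau/2}F$, where

$$F(y)=\int\!\!\int_0^1b(x,u)\,p_{\tau/2}\big(y-x-z\tau b(x,u)\big)\,dz\,\nu(dx,du).$$

By (5), $\|F\|\le C\|\mu\|$. Iteration yields

$$\mu=G_{n\tau}\mu-\tau\sum_{j=0}^{n-1}\mathrm{div}\,G_{(j+1/2)\tau}F.\tag{9}$$

Hence $\|\mu\|\le C(n\tau)^{-d/2}+C(n\tau)^{1/2}\|\mu\|$. Taking $n\tau$ close to a small constant gives $\|\mu\|\le C$. Differentiating (9) then gives $\|\nabla\mu\|\le C+C\sum_{j<n}(j+\frac12)^{-1}\le C\ell$.

Since $\|\partial_t\nabla^2p_t\|_1\le Ct^{-2}$, the gradient of the last term of (9) differs uniformly, up to sign, by at most $C\sum_j(j+\frac12)^{-2}$ from

$$\int_{\tau/2}^{(n+1/2)\tau}\nabla\mathrm{div}\,G_tF\,dt=\frac{2}{\sigma^2}\nabla\mathrm{div}\,\Delta^{-1}\big(G_{(n+1/2)\tau}-G_{\tau/2}\big)F.$$

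This is bounded in $L^q$ by the Calderón-Zygmund inequality.

For the lower bound, note that $\mu$ is invariant for the chain that draws $u$ from $\nu(du|x)$. Let $\bar b(x)$ be its mean drift, and lift the chain to $\mathbb R^d$. By Jensen's inequality its transition density is at least

$$p_\tau(y-x)\exp\{\sigma^{-2}\bar b(x)\cdot(y-x)-C\tau\}.$$

Take $n=\lceil1/\tau\rceil$ and $|y-x|\le\sqrt d$. Let $Y_0,\dots,Y_n$ be the driftless Gaussian walk conditioned on $Y_0=x$ and $Y_n=y$. By Jensen's inequality again, the $n$-step density is at least

$$p_{n\tau}(y-x)\exp\Big\{\sigma^{-2}\sum_{j<n}E\big[\bar b(Y_j)\cdot(Y_{j+1}-Y_j)\big]-C\Big\}.$$

The conditional mean of $Y_{j+1}-Y_j$ is $(y-Y_j)/(n-j)$, whose expected norm is at most $C\sqrt{\tau/(n-j)}$. The sum is therefore bounded. So the $n$-step density is at least $c$, and $\mu\ge c$. **Q.E.D.**

Now the iteration (6) is considered. For a probability measure $m$ on $S_i$, define

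$$T_{m,u}v=\int(\tau r_u+\gamma P_uv)\,dm.$$

Let $\lambda_i$ be the uniform law on $S_i$, and let $M_i$ be the set of $m$ with $|m-\lambda_i|(S_i)\le\eta$. For arbitrary, cell-based and slow rules respectively, take

$$\eta=2,\qquad\eta=Ch\sqrt{\log(2/\varepsilon)/\tau},\qquad\eta=Ch\ell.\tag{10}$$

The next proof uses occupation measures in the manner of Borkar (2006). Its last assertion is a version of the known convergence results cited in Section 1.

**Theorem 2:** Let $V_+=\limsup V_k$ and $V_-=\liminf V_k$. With probability one, for all $i$ and $u$,

$$\inf_{m\in M_i}T_{m,u}V_-\le\liminf_kQ_k(i,u)\le\limsup_kQ_k(i,u)\le\sup_{m\in M_i}T_{m,u}V_+.\tag{11}$$

On almost every run on which the rule settles, $Q_k\to Q^\xi$ with $\xi=\lim\xi_k$.

**Proof:** The iterates are bounded by $\max\{\|Q_0\|,\tau\|r\|/(1-\gamma)\}$, so the bracket in (6) is bounded by some $B>0$. Fix $\delta>0$ and cut the time axis into consecutive windows $I$ whose weights $\sum_I\alpha_k$ tend to $\delta$.

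If $Z_k$ are bounded martingale differences, $\sum\alpha_kZ_k$ converges almost surely, so its sums over the windows tend to zero. This is used below with test functions that are continuous, or continuous times the indicator of a cell. By separability one null set serves for all of them.

Fix $(i,u)$ and let $\chi_k$ indicate the event $\{x_k\in S_i,u_k=u\}$. Let $\beta_k$ be either $1$ or, for a cell-based rule, $\xi_{k+1}(u|i)$. Every sequence of windows has a subsequence along which, for both choices of $\beta$, the weak limits

$$\nu^\beta=\lim\frac1\delta\sum_I\alpha_k\beta_k\,\delta_{(x_k,u_k)},\qquad\tilde m=\lim\frac1\delta\sum_I\alpha_k\chi_k\,\delta_{x_k}$$

exist. The function $P_{u'}f$ is continuous for every bounded $f$, and shifting the index by one costs $o(1)$ because $\alpha_k$ is monotone. The martingale fact therefore gives

$$\frac1\delta\sum_I\alpha_k\beta_{k-1}f(x_k)\to\int f\mu^\beta\,dy,\qquad\mu^\beta(y)=\int p_\tau(y-x-\tau b)\,d\nu^\beta.\tag{12}$$

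With $\beta=1$ this shows that $\nu^1$ is balanced. Write $\mu=\mu^1$. In the definition of $\tilde m$ one may replace $\chi_k$ by $E[\chi_k|\mathcal F_k]$. Thus $\varepsilon\mu1_{S_i}\le\tilde m\le\mu1_{S_i}$, and $\tilde m(S_i)\ge c\varepsilon h^d$.

It is claimed that $m=\tilde m/\tilde m(S_i)$ belongs to $M_i$. For arbitrary rules this is trivial. For cell-based rules take $\beta_k=\xi_{k+1}(u|i)$. By (12), $\tilde m$ has density $\mu^\beta\ge c\varepsilon$ on $S_i$. The $L^1$ Poincaré inequality on a cube gives

$$|m-\lambda_i|(S_i)\le Ch\,\|\nabla\mu^\beta/\mu^\beta\|.$$

Splitting at the radius $R\sigma\sqrt\tau$ gives $|\nabla p_\tau|\le C\tau^{-1/2}(Rp_\tau+e^{-R^2/8}p_{2\tau})$. Since $\nu^\beta\le\nu^1$, it follows from (5) and (8) that

$$|\nabla\mu^\beta|\le C\tau^{-1/2}\big(R\mu^\beta+e^{-R^2/8}\big).$$

The choice $R^2=8\log(2/\varepsilon)$ proves the claim for cell-based rules. For a slow rule, $\beta_{k-1}$ may be replaced by $\beta_k$ in (12). Then $\nu^\beta$ is a multiple of a balanced measure, and (8) gives $|\nabla\mu^\beta|\le C\ell\mu^\beta$. The claim is proved.

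Along the subsequence, the increment of $Q_k(i,u)$ over a window starting at time $k_0$ is at most

$$\delta\,\tilde m(S_i)\big[T_{m,u}V_+-Q_{k_0}(i,u)+B\delta\big]+o(1).$$

Here $V_k\le V_++o(1)$ was used, and the martingale fact was applied to the indicator of each cell at $x_{k+1}$. Let $L$ be the right side of (11). The sequence of windows was arbitrary, so every sufficiently late window that starts above $L+2B\delta$ lowers $Q_k(i,u)$ by a fixed positive amount. Within a window the entry moves by at most $B\delta+o(1)$. Hence $\limsup Q_k(i,u)\le L+4B\delta$. Letting $\delta\to0$ gives the upper bound, and the lower bound is symmetric.

If $\xi_k\to\xi$, then $\nu^1=\mu(x)\xi(u|x)\,dx$. So $\mu=\mu^\xi$, and $m$ is always the normalized restriction of $\mu^\xi$ to $S_i$. Whenever only one $m$ can occur for each $(i,u)$, the argument gives (11) with that $m$ alone. Then $V_+$ is a subsolution and $V_-$ a supersolution of the same monotone contraction. Both equal its fixed point, and $Q_k$ converges accordingly. **Q.E.D.**

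The next theorem shows that aliasing is harmless when the hidden position is nearly uniform in its cell. The reason is that the rounding error then has mean nearly zero.

**Theorem 3:** With $\eta$ given by (10), put

$$e=d_u+h\ell+\frac{h^2\ell+h\eta}{\tau}.\tag{13}$$

Then $\limsup_k\|V_k-\overline V\|\le Ce$ with probability one. On almost every run on which $Q_k$ converges, every cell policy that is greedy for the limit has value at least $\overline V-Ce$ in the real system (3).

**Proof:** Let $J$ be either $\overline V$ or the true value of a deterministic policy $a$ that is constant on cells. Put $W=GJ$ and

$$\varphi_u(x)=r(x,u)+\gamma\,\frac{W(x+\tau b(x,u))-W(x)}{\tau}.$$

Then $\tau r_u+\gamma P_uJ=\gamma W+\tau\varphi_u$. Thus $J=\gamma W+\tau\varphi$, where $\varphi$ is $\max_{u\in U}\varphi_u$ or $\varphi_a$ respectively, and

$$W=\gamma^nG_{n\tau}W+\tau\sum_{j=1}^n\gamma^{j-1}G_{j\tau}\varphi.\tag{14}$$

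Since $\|J\|\le C$ and $\|\varphi\|\le C(1+\|\nabla W\|)$,

$$\|\nabla W\|\le C(n\tau)^{-1/2}+C(n\tau)^{1/2}(1+\|\nabla W\|).$$

As in Theorem 1, this gives $\|\nabla W\|\le C$ and then $\|\nabla^2W\|\le C\ell$. So $\varphi_u(x)$ is $C\ell$-Lipschitz in $x$ and $C$-Lipschitz in $u$. In particular

$$J_h-J=\gamma(W_h-W)+O(\tau h\ell)=O(h).$$

It is claimed that for $m\in M_i$ and $u\in H$,

$$\big|T_{m,u}J_h-(\gamma W+\tau\varphi_u)(x^i)\big|\le C(\tau h\ell+h^2\ell+h\eta).\tag{15}$$

The function $\tau r_u+\gamma P_uJ_h$ has oscillation $O(h)$ on $S_i$, so replacing $m$ by $\lambda_i$ costs $O(h\eta)$. By the symmetry of the cube, $T_{\lambda_i,u}J$ is within $O(\tau h+h^2\ell)$ of $(\gamma W+\tau\varphi_u)(x^i)$. It remains to bound $\int P_u(W_h-W)\,d\lambda_i$.

Because $\|\nabla G(W_h-W)\|\le Ch\tau^{-1/2}$, replacing $b(x,u)$ by $b(x^i,u)$ costs $O(h^2)$. The displacement is then independent of the starting point $X\sim\lambda_i$. For each fixed displacement $z$, the point $X+z$ is uniform modulo $h\mathbb Z^d$. So the vector $Y$ from $X+z$ to the centre of its cell has mean zero, and

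$$E(W_h-W)(X+z)=\nabla W(x^i+z)\cdot EY+O(h^2\ell)=O(h^2\ell).$$

This proves (15).

Define $T^+v(i)=\max_u\sup_{M_i}T_{m,u}v$ and $T^-v(i)=\max_u\inf_{M_i}T_{m,u}v$. Both are monotone $\gamma$-contractions. For $J=\overline V$, (15) gives $\|T^\pm J_h-J_h\|\le C\tau e$, so their fixed points are within $Ce$ of $\overline V$. By (11), $V_+\le T^+V_+$ and $V_-\ge T^-V_-$. The first assertion follows.

If $Q_k$ converges and $a$ is greedy for the limit, then (11) gives $V_+(i)\le\sup_{M_i}T_{m,a(i)}V_+$. The same argument, with $J$ the value of $a$, gives $V_+\le J+Ce$. Hence $J\ge\overline V-Ce$. **Q.E.D.**

The exponents $1$ and $3/4$ obtained from (10) and (13) cannot be lowered. A decision that is correlated with the hidden position is credited with a drift that it does not cause.

**Theorem 4:** Let $d=1$, $U=H=\{-1,1\}$, $b=0$ and $r=\cos2\pi x$. Let $h,\tau\to0$ with $h^2/\tau\to0$, and let $\hat x_k$ be the centre of the cell of $x_k$. In each case below $V_k$ converges almost surely, and $\|\lim_kV_k-\overline V\|$ stays bounded away from zero.

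(a) $\liminf h/\tau>0$, and $P\{u_k=1|\mathcal F_k\}=\frac12+\frac14\mathrm{sign}(x_k-\hat x_k)$.

(b) $\liminf h/\tau^{3/4}>0$, and $P\{u_k=1|\mathcal F_k\}=\frac12+\frac14\mathrm{sign}\sin2\pi(\hat x_k-\hat x_{k-1})$. This cell-based rule favours the direction of the last observed move.

(c) $\liminf h/\tau>0$, and learning is off-line from the representative points $x^i+h/4$.

**Proof:** Put $s=\sigma\sqrt\tau/h\to\infty$ and use the coordinate $t=(x-x^i)/h$ in a cell. The only balanced density is $\mu=1$. So in (a) and (b) the measure $m$ in the proof of Theorem 2 is unique, and $V_k$ converges to the optimal value of the corresponding finite model. In (c) this is ordinary tabular convergence (Watkins, 1989), with $m$ a point mass.

Consider $u=1$ and let $\bar t$ be the mean of $t$ under $m$. In (a) the density is $1+\frac12\mathrm{sign}\,t$, so $\bar t=1/8$. In (c), $\bar t=1/4$. In (b), with $\Phi$ the normal distribution function, (12) gives the density

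$$1+\frac12\Big[\Phi\Big(\frac{-t-1/2}{s}\Big)-\Phi\Big(\frac{t-1/2}{s}\Big)\Big]+O(e^{-c/\tau})=1-\frac{t}{s\sqrt{2\pi}}+o(1/s).$$

Thus $\bar t\sim-1/(12s\sqrt{2\pi})$. In all three cases $h|\bar t|/\tau$ is bounded away from zero.

Under the constant decision $u=1$, the finite model is a random walk with step $Y=h\,\mathrm{round}(t+sw)$. The Fourier series of the rounding error gives $EY=h\bar t+O(he^{-2\pi^2s^2})$. Also $EY^2\sim\sigma^2\tau$ and $E|Y|^3=o(\tau)$. Put $\rho'=\rho+2\pi^2\sigma^2$ and $z=2\pi\gamma EY/\tau$, so that $|z|$ is bounded away from zero. The value of this decision at a centre $x$ is

$$\mathrm{Re}\,\frac{\tau e^{2\pi\mathrm ix}}{1-\gamma Ee^{2\pi\mathrm iY}}+O(h)=\mathrm{Re}\,\frac{e^{2\pi\mathrm ix}}{\rho'-\mathrm iz}+o(1),$$

whereas $\overline V(x)=\cos(2\pi x)/\rho'+o(1)$. The optimal value of the finite model is at least the value of this decision. Therefore

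$$\max_x\big(\lim_kV_k-\overline V\big)\ge\frac{|z|}{\rho'\,|\rho'-\mathrm iz|}-o(1).$$

**Q.E.D.**

Now the limit (7) of a settled run is studied. Take sequences $h_n,\tau_n\to0$, decision grids $H_n$ with $d_u\to0$, and any tables $\xi_n$. No regularity of $\xi_n$ from cell to cell is assumed. Write $\mu_n=\mu^{\xi_n}$ and $\kappa_n=h_n^2/\tau_n$. By Theorem 1 and Morrey's inequality, every subsequence has a further subsequence satisfying the following conditions.

C.1: $\kappa_n\to\kappa\in[0,\infty]$.

C.2: $\mu_n\to\mu$ uniformly.

The limit satisfies $c\le\mu\le C$ and $\nabla\mu\in L^q$ for all $q<\infty$. Put $\mathcal H(x,z)=\max_{u\in U}\{r(x,u)+b(x,u)\cdot z\}$.

**Theorem 5:** Assume C.1-C.2.

(a) If $\kappa<\infty$, Equation (1) has a unique solution $V$ in the Sobolev space $W^{2,2d}(S)$, and $V^{\xi_n}\to V$ uniformly. Moreover, uniformly in $x\in S$ and $u\in H_n$,

$$\frac{Q^{\xi_n}(x,u)-V^{\xi_n}(x)}{\tau_n}=r(x,u)+b(x,u)\cdot\nabla V(x)-\mathcal H(x,\nabla V(x))+o(1).\tag{16}$$

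(b) If $\kappa=\infty$, then $V^{\xi_n}$ converges in $L^2$ to the constant $\rho^{-1}\int\max_ur(x,u)\,\mu(x)\,dx$.

**Proof:** The index $n$ is dropped from $h$ and $\tau$. Write $v=V^{\xi_n}$, $s=\sigma\sqrt\tau/h$ and $D_lf=[f(\cdot+he_l)-f]/h$, where $e_l$ is the $l$-th unit vector. Steps 1 to 5 prove (a). In them the constants may depend on $\sup\kappa_n$, so that $s\ge c$.

With $K=AG$ acting on cell functions, (7) becomes

$$\begin{gathered}v=\gamma Kv+\tau F,\qquad F=F^0+\max_{u\in H_n}F_u,\\ F^0=\frac\gamma\tau(\Pi-A)Gv,\qquad F_u=\Pi\Big[r_u+\frac\gamma\tau(P_u-G)v\Big].\end{gathered}\tag{17}$$

*Step 1: kernel estimates.* $K$ is the transition operator of a symmetric lattice walk. Its step is $h\,\mathrm{round}(t+sw)$, with $t$ uniform on $[-\frac12,\frac12]^d$. The coordinates are independent, and each equals $hj$ with probability $E(1-|sw_1-j|)_+$. This law is symmetric and unimodal, and so are its convolution powers. By Poisson summation, its characteristic function at $|y|\le\pi$, in lattice units, is

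$$\sum_{m\in\mathbb Z}\Big(\frac{\sin(y/2)}{y/2+\pi m}\Big)^2e^{-s^2(y+2\pi m)^2/2}\in\big[0,e^{-s^2y^2/2}\big],$$

because the squared factors sum to one.

The largest mass of the $j$-th convolution power is therefore at most $1/(s\sqrt{2\pi j})=Ch(j\tau)^{-1/2}$. By unimodality, the absolute differences of consecutive masses sum to twice the largest mass. After wrapping onto the circle, each mass is at most $h$ plus this sum. For $1\le j\le1/\tau$ it follows that

$$\|DK^jf\|\le C(j\tau)^{-1/2}\|f\|,\qquad\|K^jf\|\le C(j\tau)^{-1/4}\|f\|_{2d}.$$

Since $D$ commutes with $K$, for $2\le j\le1/\tau$,

$$\|DK^jf\|\le C(j\tau)^{-3/4}\|f\|_{2d},\qquad\|DDK^jf\|\le C(j\tau)^{-1}\|f\|.\tag{18}$$

For a cell function $f$, the derivative $\partial_lf$ is a measure on the faces normal to $e_l$, with density $hD_lf$. Hence $\partial_lGf(x)$ is a positive combination of values of $D_lf$. The total weight is $\omega(x_l/h)$, where

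$$\omega(t)=\sum_{j\in\mathbb Z}\frac1s\Phi'\Big(\frac{j+1/2-t}{s}\Big)=1+2\sum_{m\ge1}(-1)^me^{-2\pi^2m^2s^2}\cos2\pi mt.\tag{19}$$

The weight at distance more than $\tau^{1/4}$ from $x$ is $o(1)$. The function $\omega$ has mean one, and $\|\omega\|+s\|\omega'\|\le C$. In particular $\|\nabla Gf\|\le C\|Df\|$.

*Step 2: compactness.* Let $\Lambda=\|\nabla Gv\|$. Clearly $|F_u|\le C(1+\Lambda)$. On $S_i$,

$$(\Pi-A)Gv=\frac{A\big[(\mu_n-A\mu_n)(Gv-Gv(x^i))\big]}{A\mu_n}.\tag{20}$$

Poincaré's inequality gives $|F^0|\le C\kappa_n\Lambda\,A|\nabla\mu_n|$. By (8), $\|F\|_{2d}\le C(1+\Lambda)$. Put $\tilde v=v-\tau F-\gamma\tau KF$. For $2\le N\le1/\tau$,

$$\tilde v=\tau\sum_{j=2}^{N-1}\gamma^jK^jF+\gamma^NK^Nv.\tag{21}$$

By (5), $\|\nabla G(v-\tilde v)\|\le C\tau^{1/4}\|F\|_{2d}$. Together with Step 1 this gives

$$\Lambda\le C(N\tau)^{1/4}(1+\Lambda)+C(N\tau)^{-1/2}.$$

Taking $N\tau$ small yields $\Lambda\le C$. Then $\|D\tilde v\|\le C$ and $\|v-\tilde v\|\le C\tau\ell$.

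Now take $N\tau$ close to any small $\delta>0$. By (18) and (21), $D\tilde v$ is within $C\delta^{1/4}$ of a function whose difference quotients are bounded by $C/\delta$. By the Arzelà-Ascoli theorem, along a subsequence $v\to V$ and $D\tilde v\to\nabla V$ uniformly, for some $V\in C^1(S)$. Step 1 then gives, uniformly in $x$,

$$\partial_lGv(x)=\omega(x_l/h)\,\partial_lV(x)+o(1).\tag{22}$$

*Step 3: the decision term.* One has

$$(P_u-G)v(x)/\tau=\int_0^1b\cdot\nabla Gv(x+z\tau b)\,dz.$$

The shift by $z\tau b$ changes $\omega(x_l/h)$ by at most $C\|\omega'\|\tau/h\le C\sqrt\tau$. On each cell, $\Pi$ averages against a density $1+o(1)$ relative to $\lambda_i$, and $\omega$ has mean one. So (22) gives

$$F_u=r_u+b(\cdot,u)\cdot\nabla V+o(1)\tag{23}$$

uniformly. Hence $\max_uF_u\to\mathcal H(\cdot,\nabla V)$. The left side of (16) equals $F_u-\max_{u'}F_{u'}$, so (16) holds along the subsequence.

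*Step 4: the aliasing term.* It is claimed that

$$F^0\to\theta(\kappa)\,\nabla\log\mu\cdot\nabla V\quad\text{weakly in }L^2.\tag{24}$$

If $\kappa=0$, this follows from the bound on $F^0$ in Step 2. Let $\kappa>0$, and define

$$g(t)=\int_0^t\omega,\qquad\Gamma(t)=-\int_{-1/2}^tg,\qquad|t|\le\tfrac12.$$

Since $g$ is odd, $\Gamma(\pm\frac12)=0$. Extend $\Gamma$ periodically. By (19) its mean is

$$\overline\Gamma=\int_{-1/2}^{1/2}tg(t)\,dt=\sum_{m\ge1}\frac{1-e^{-2\pi^2m^2s^2}}{2\pi^2m^2}=\frac{\theta(\kappa_n)}{\kappa_n}.\tag{25}$$

For $x=x^i+ht$ in $S_i$, (22) gives

$$Gv(x)-Gv(x^i)=h\sum_l\partial_lV(x^i)\,g(t_l)+o(h).$$

Integration by parts in the cell gives $A[(\mu_n-A\mu_n)g(t_l)]=hA[\Gamma(t_l)\partial_l\mu_n]$. Substituting into (20),

$$F^0=\kappa\sum_lA\Big[\frac{\partial_lV}{\mu}\,\Gamma(x_l/h)\,\partial_l\mu_n\Big]+o(1)\,A|\nabla\mu_n|.$$

So it suffices to show that $[\Gamma(x_l/h)-\overline\Gamma]\,\partial_l\mu_n\to0$ weakly, since $\partial_l\mu_n\to\partial_l\mu$ weakly.

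The derivatives $\partial_l\mu_n$ are bounded in $L^2$, and $\Gamma$ converges uniformly to a continuous periodic function. Approximate this function and the test function by trigonometric polynomials. It then suffices to prove that the Fourier coefficient $\hat\mu_n(y)$ is $o(h)$ at $y=j+(m/h)e_l$, for fixed $j\in\mathbb Z^d$ and a fixed integer $m\ne0$.

Let $b_n(x)=\sum_u\xi_n(u|x)b(x,u)$. The balance equation gives

$$\hat\mu_n(y)=e^{-2\pi^2\sigma^2\tau|y|^2}\Big[\hat\mu_n(y)-2\pi\mathrm i\tau\,y\cdot\widehat{\mu_nb_n}(y)+O(\tau^2|y|^2)\Big].$$

The exponential factor tends to a limit smaller than one, and $\tau|y|=O(h)$. Because $\xi_n$ is constant on cells, $\mu_nb_ne^{-2\pi\mathrm ij\cdot x}$ has oscillation $o(1)$ on each cell. The function $e^{-2\pi\mathrm imx_l/h}$ has mean zero on each cell. Therefore $\widehat{\mu_nb_n}(y)\to0$ and $\hat\mu_n(y)=o(h)$. This proves (24).

*Step 5: the limit equation.* Let $\{z\}$ denote the fractional part. Given $sw_1=z$, the variable $\mathrm{round}(t_1+z)$ has mean $z$ and variance

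$$\{z\}(1-\{z\})=\sum_{m\ge1}\frac{1-\cos2\pi mz}{\pi^2m^2}.$$

So each coordinate of a step of $K$ has mean zero and variance $\tau(\sigma^2+2\theta(\kappa_n))$. Its third absolute moment is $O(\tau^{3/2})$. Put $\theta=\theta(\kappa)$ and $c_0=\sigma^2/2+\theta$. For smooth $f$, Taylor's formula gives

$$(f_h-\gamma Kf_h)/\tau\to\rho f-c_0\Delta f\quad\text{uniformly}.$$

Multiply (17) by $f_h/\tau$, integrate, and use the symmetry of $K$. By (23) and (24),

$$\rho V-c_0\Delta V=\mathcal H(\cdot,\nabla V)+\theta\,\nabla\log\mu\cdot\nabla V$$

in distributions. This is (1). It shows that $\Delta V\in L^{2d}$, so $V\in W^{2,2d}$.

Let $Z$ be the difference of two solutions, and put $\tilde\mu=\mu^{\theta/c_0}$. Then

$$\big|\rho Z-c_0\tilde\mu^{-1}\mathrm{div}(\tilde\mu\nabla Z)\big|\le\|b\|\,|\nabla Z|.$$

Testing with $\tilde\mu Z^{2j-1}$ gives

$$\rho\int\tilde\mu Z^{2j}\le\int\tilde\mu Z^{2j-2}\big[\|b\||Z||\nabla Z|-c_0(2j-1)|\nabla Z|^2\big]\le\frac{\|b\|^2}{4c_0(2j-1)}\int\tilde\mu Z^{2j}.$$

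For large $j$ this forces $Z=0$. The solution is unique, so the whole sequence converges. Part (a) is proved.

*Step 6: the case $\kappa=\infty$.* Let $P=\sum_u\xi_n(u|\cdot)P_u$, which preserves $\mu_n$, and let $R=\max_u|P_uv-Gv|$. By (5), $R\le C\tau\,p_{2\tau}*|\nabla v|$, where $|\nabla v|$ is the variation measure of $v$. Hence $\|R\|_1\le C\tau\|Dv\|_2$. Equation (7) gives

$$\big|v-\gamma\Pi Pv-\tau\max_u\Pi r_u\big|\le2\Pi R.\tag{26}$$

Let $(x_0,x_1)$ be a stationary step of $P$. Testing (26) with $v\mu_n$ gives

$$\tfrac12E[v(x_1)-v(x_0)]^2=\int v(v-Pv)\,\mu_n\le C\tau(1+\|Dv\|_2).$$

A point within $\sigma\sqrt\tau$ of the central half of a face crosses that face into the neighbouring cell with probability at least $c$, because $\sqrt\tau/h\to0$. By (8), each ordered pair of neighbouring cells thus has probability at least $ch^{d-1}\sqrt\tau$. The left side above is therefore at least $ch\sqrt\tau\|Dv\|_2^2$, and

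$$\sqrt{\kappa_n}\,\|Dv\|_2^2\le C(1+\|Dv\|_2).$$

It follows that $\|Dv\|_2\to0$. By the discrete Poincaré inequality, $v-\int v\mu_n\to0$ in $L^2$. Testing (26) with $\mu_n/\tau$ gives $\rho\int v\mu_n\to\int\mu\max_ur_u$. **Q.E.D.**

Let $V^0$ denote the solution of (1) with $\kappa=0$. If $\max_ur(x,u)$ does not depend on $x$, maximizing the immediate reward is optimal and the problem is trivial. In every other case the following holds.

**Theorem 6:** Suppose that $\max_ur(\cdot,u)$ is not constant. Let $h_n,\tau_n,d_u\to0$, let $\xi_n$ be any tables, and let $\overline V_n$ be the optimal value for the period $\tau_n$. Then

$$\|V^{\xi_n}-\overline V_n\|\to0\quad\text{if and only if}\quad h_n^2/\tau_n\to0.\tag{27}$$

Let $J_n$ be the true value of a cell policy $a_n$ that is greedy for $Q^{\xi_n}$.

(a) If $h_n^2/\tau_n\to0$, then $\|\overline V_n-J_n\|\to0$.

(b) Suppose that C.1-C.2 hold with $0<\kappa<\infty$. Then $\nabla V\ne\nabla V^0$ at some point. If at some point no decision maximizes both $r+b\cdot\nabla V$ and $r+b\cdot\nabla V^0$, then $\liminf\|\overline V_n-J_n\|>0$.

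**Proof:** Apply Theorems 2, 3 and 5 with the periods $\tau_n$, uniform exploration and meshes smaller than $\tau_n^2$. This shows that $\overline V_n\to V^0$ uniformly. By (1), $V^0$ is not constant.

To prove (27) and (a), it suffices to consider subsequences satisfying C.1-C.2. If $\kappa=0$, then $V^{\xi_n}\to V^0$. If $\kappa=\infty$, the limit is constant and so differs from $V^0$. Let $0<\kappa<\infty$ and suppose that $V-V^0$ is a constant $z$. Subtracting the two equations gives

$$\rho z\mu=\theta(\kappa)\,\mathrm{div}(\mu\nabla V^0).$$

Integration gives $z=0$. Since $\theta(\kappa)>0$, testing with $V^0$ then gives $\int\mu|\nabla V^0|^2=0$, a contradiction. This proves (27) and the first assertion of (b).

Take $W,\varphi_u,\varphi$ as in Theorem 3, with $J=\overline V_n$. By (14), for each small $\delta$, $\nabla W$ is eventually within $C\sqrt\delta$ of a $(C/\delta)$-Lipschitz function. Since $W\to V^0$, it follows that $\nabla W\to\nabla V^0$ and $\varphi_u\to r_u+b(\cdot,u)\cdot\nabla V^0$, uniformly. The equations for $\overline V_n$ and $J_n$ give

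$$\overline V_n-J_n=\tau(\varphi-\varphi_{a_n})+\gamma P_{a_n}(\overline V_n-J_n),\qquad\varphi-\varphi_{a_n}\ge0.\tag{28}$$

By (16), $a_n$ maximizes $r+b\cdot\nabla V$ up to $o(1)$. If $\kappa=0$, then $\varphi-\varphi_{a_n}\to0$ uniformly, and (28) proves (a).

Under the last hypothesis of (b), compactness of $U$ gives a ball on which $\varphi-\varphi_{a_n}$ is bounded below by a positive number for all large $n$. Integrate (28) against the invariant density of $a_n$, which is at least $c$ by Theorem 1. The resulting average of $\overline V_n-J_n$ stays bounded away from zero. **Q.E.D.**

## 5. DISCUSSIONS

Equation (1) says that the on-line learner perceives an additional diffusion, reversible with respect to the density it has explored. Its strength $\theta(\kappa)$ is about $\kappa/12$ for small $\kappa$ and is unbounded as $\kappa\to\infty$. Sampling faster without refining the grid accordingly therefore destroys consistency.

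The damage reaches the policy as well as the values. Take $b=u$ and $r=r_0(x)-|u|^2/2$, with $r_0$ nonconstant and $U$ a centred ball of radius larger than $\mathrm{Lip}(r_0)/\rho$. The optimal decision is the interior point $\nabla V^0$, and the learned decision tends to the projection of $\nabla V$ on $U$. By Theorem 6(b), the loss stays positive for every $0<\kappa<\infty$ and every exploration that settles.

The term due to aliasing also couples learning to behaviour. Let $U=H$ be finite and use Boltzmann exploration at temperature $\tau$. On runs where the table converges, (16) shows that along C.1-C.2 with $\kappa<\infty$, the exploration tends to $\xi(u|x)\propto\exp(r+b\cdot\nabla V)$. Testing the balance equation with smooth functions gives

$$\frac{\sigma^2}{2}\Delta\mu=\mathrm{div}\Big(\mu\sum_u\xi(u|\cdot)\,b(\cdot,u)\Big).$$

Together with (1), this is a system of mean field game type (Lasry and Lions, 2007), although there is only one controller.

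On-line data can also be an advantage. By Theorem 4(c), the off-line procedure of Jiang, *et al.* (1999) may need $h\ll\tau$ when its representative points are off centre. A real trajectory under slow exploration spreads the samples almost evenly over each cell, which cancels the first-order error.

Several limits should be noted. The model (3) has additive isotropic noise, an Euler step and a uniform grid on a torus, whereas the bound of Bayraktar and Kara (2023) allows controlled noise and general partitions. All limits are taken first in the number of iterations, so no sample complexity is claimed. For slow rules that do not settle, it is not known whether the logarithm in Theorem 3 is needed. For the plain $\varepsilon$-greedy rule on runs where it does not settle, only the exponent $3/4$ is proved sufficient.
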